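\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\newcommand{\df}[1]{\textbf{\emph{#1}}}
\newcommand{\Proof}{\noindent\textbf{Proof.}\ }
\newcommand{\HB}{\hfill$\Box$\medskip}
\newcommand{\Step}[1]{\medskip\noindent\emph{#1}}
\newcommand{\RAT}{\mathbf{RAT}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Can}{2^{\N}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cov}{\operatorname{cov}(\mathcal{N})}
\newcommand{\add}{\operatorname{add}(\mathcal{N})}
\newcommand{\Sig}{\boldsymbol{\Sigma}^1_2}
\newcommand{\Del}{\boldsymbol{\Delta}^1_2}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\LM}{\mathrm{LM}}
\newcommand{\ERP}{\mathrm{ERP}}
\newcommand{\CB}{\mathrm{CB}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
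\newcommand{\Rin}{\underline{R}}
\newcommand{\Rout}{\overline{R}}
\newcommand{\br}{\mathit{br}}

\title{Common Knowledge of Rationality in Borel Games\\
and the Measurability of $\Del$ Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apt and Zvesper proved that, for monotonic notions of rationality, true
common belief of rationality permits exactly the strategies that survive a
transfinite elimination process. Their models contain no probabilities. We
extend their upper bound to models with probabilistic beliefs and study when
such a model attains it. Given Polish strategy sets, we construct one Borel
knowledge model that attains the bound for every $\Sig$ criterion of
optimality, in particular for best response with bounded Borel payoffs,
provided that all $\Del$ sets of reals are Lebesgue measurable. This proviso
is necessary, already for two-player games with compact strategy sets. The
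best previous result for Borel payoffs, due to Zoble, assumed
$\bPi^1_3$-determinacy, and we answer two questions that he left open. For
the class of $\kappa$-Suslin criteria and Borel models the exact condition
is $\kappa<\cov$. The proofs rest on a tree representation of the largest
fixpoint of the elimination operator.
\end{abstract}

\section{Introduction}

\subsection{Contributions}

This paper is concerned with the main theorem of Apt and Zvesper
\cite[Theorem 1]{AZ10}. Suppose that in an arbitrary strategic game each
player $i$ selects his strategy by means of a monotonic property $\phi_i$,
and let $T_\phi^\infty$ be what remains after the transfinite elimination of
the strategies that fail these properties. The theorem says that under true
common belief, or common knowledge, of rationality only strategies in
$T_\phi^\infty$ are played, and that in some knowledge model all of them are.

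The model that attains the bound has at most two information cells, shared by
all players. A player in it need not know his own strategy. More importantly,
if rationality means optimality against a probabilistic belief, then the model
records only that a suitable belief \emph{exists}. It gives the players no
probabilities on the states, and hence no probabilistic beliefs about each
other's beliefs. In a finite game these are easily supplied. In an infinite
game they have to be chosen measurably, on a set that is produced by a
transfinite iteration and need not itself be measurable.

We strengthen the theorem in this direction. The upper bound extends without
difficulty, in arbitrary games, to a class of models that includes both the
possibility correspondences and the probabilistic beliefs. Our main result
concerns the converse. Let the strategy sets be Polish, and call a relation
between the strategies of a player and his probabilistic beliefs a criterion.
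In Section~\ref{sec:thms} we prove the following.

\begin{quote}
There is a Borel knowledge model, depending only on the strategy sets, in
which each player has probabilistic beliefs and knows his own strategy and
beliefs, and which has this property. If all $\Del$ sets are Lebesgue
measurable, then for all $\Sig$ criteria the strategies played in the model
under common knowledge of rationality are exactly those that survive the
iterated elimination. The elimination then takes at most $\omega_2$ rounds.
\end{quote}

The result covers best response in all games with Polish strategy sets and
bounded Borel payoffs. Its hypothesis cannot be weakened. If it fails, then
some two-player game with compact strategy sets and bounded payoffs of Baire
class two has a surviving strategy that no probabilistic model reconciles with
rationality and mutual belief of rationality.

Above, a belief may be used in a round of the elimination if it gives the
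remaining strategies inner measure one. One can instead ask for outer measure
one, which amounts to using all probability measures on the set of remaining
strategies with its relative Borel structure. We treat this reading as well,
and also the $\kappa$-Suslin criteria. In each of the four cases we obtain a
necessary and sufficient condition for the bound to be attained in a Borel
model, for all Polish strategy sets and all criteria in the class:

\begin{center}
\begin{tabular}{l|ll}
criteria & inner measure one & outer measure one\\ \hline
$\Sig$ & $\Del$ sets are measurable & $\Sig$ sets are measurable\\
$\kappa$-Suslin & $\kappa<\cov$ & $\kappa<\add$
\end{tabular}
\end{center}

\subsection{Connections}

Rationalizability is due to \cite{Ber84} and \cite{Pea84}, and the need for
transfinite iterations was observed in \cite{Lip94}. Other general treatments
of the link between elimination and common belief are \cite{CLQ16} and
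\cite{Tro19}. Weak dominance, which is not monotonic, is handled in
\cite{BT18} and \cite{HS20}. These papers address questions different from
ours.

For Polish strategy sets and probabilistic beliefs, Arieli \cite{Ari10}
treated bounded continuous payoffs. The closest work is that of Zoble
\cite{Zob26a,Zob26b}, from whom we take the formulation in terms of relations
between strategies and beliefs. For two players and the universal type
structure he proves that elimination and common belief agree for analytic
criteria in ZFC, for coanalytic criteria under $\bPi^1_3$-determinacy, and for
projective criteria under projective determinacy
\cite[Theorem 9]{Zob26a}. The coanalytic case is the one needed for Borel
payoffs. He shows that agreement for all coanalytic criteria implies the
measurability of the $\Del$ sets. He leaves open what its consistency strength
is, and whether it follows from analytic determinacy
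\cite[Theorem B and the comments after it]{Zob26b}.

In Section~\ref{sec:erp} we reverse his implication. Consequently no large
cardinals are needed, and analytic determinacy suffices. We also show that
agreement for all universally measurable criteria, which he refutes under the
Continuum Hypothesis, is consistent with ZFC. Our counterexamples develop the
one in \cite{Zob26b}. That one uses abstract criteria, whereas in the $\Del$
and $\Sig$ cases we obtain best response in an actual game.

Zoble's proof bounds the complexity of the outcome by normed induction. We use
instead the ranks in a tree. Two classical ideas enter the argument: the
replacement of long unions by countable ones on the random reals, from
\cite{Sol70}, and the approximation of the measure of a projection by finite
sets of nodes, familiar from the proof of the capacitability theorem. Models
more general than possibility correspondences were already used for the upper
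bound in \cite{Zve10}.

\section{Preliminaries}

We work in ZFC.

\subsection{Strategic Games and Operators}

We use the framework of \cite{AZ10}. Fix a game
$H=(H_1,\ldots,H_n,p_1,\ldots,p_n)$, with $n>1$ players, non-empty strategy
sets $H_i$ and real-valued payoff functions $p_i$. A \df{restriction} is a
sequence $G=(G_1,\ldots,G_n)$ with $G_i\subseteq H_i$. Restrictions are
compared componentwise, and $G_{-i}:=\prod_{j\neq i}G_j$.

A \df{property} of player $i$ is a predicate $\phi_i(s_i,G_{-i})$. (In
\cite{AZ10} it has a further argument, which here always equals $H_i$.) It is
\df{monotonic} if it is preserved when $G_{-i}$ is enlarged. For
$\phi=(\phi_1,\ldots,\phi_n)$ put
\[
T_\phi(G)_i:=\{s_i\in G_i\mid \phi_i(s_i,G_{-i})\}.
\]
Let $T_\phi^0:=(H_1,\ldots,H_n)$ and
$T_\phi^{\alpha+1}:=T_\phi(T_\phi^\alpha)$, with intersections at limit
ordinals. This decreasing sequence becomes constant at the \df{closure
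ordinal}, and its final value $T_\phi^\infty$ is the \df{outcome}. If the
$\phi_i$ are monotonic, then by Tarski's Fixpoint Theorem \cite{Tar55} the
outcome includes every \df{post-fixpoint}, that is, every $G$ with
$G\subseteq T_\phi(G)$.

\subsection{Measures and Definable Sets}

For a Polish space $X$ we denote by $\Delta X$ the Polish space of Borel
probability measures on $X$, and by $\mathcal K(X)$ the Polish space of compact
subsets of $X$, the empty set included. We identify a measure $\mu$ with its
completion and write $\mu_*$ and $\mu^*$ for its inner and outer measure. The
fair coin measure on $\Can$ is $\lambda$. Every Borel probability measure on a
standard Borel space is the image of $\lambda$ under a Borel map. For
$A\subseteq X\times Y$ we write $\dom A$ for the projection of $A$ to $X$.

The following facts about Polish spaces can be found in \cite{Kec95}.

\begin{itemize}
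\item[(F1)] Images of Borel sets under Borel maps are analytic. Analytic and
coanalytic sets are measurable for every $\mu\in\Delta X$. A $\mu$-measurable
set has a $\sigma$-compact subset of the same measure.

\item[(F2)] (Jankov--von Neumann, Lusin.) An analytic set
$A\subseteq X\times Y$ includes the graph of a universally measurable function
$f$ on $\dom A$. For each finite Borel measure on $X$, almost all of $\dom A$
is covered by countably many compact subsets on each of which $f$ is
continuous.

\item[(F3)] (Arsenin--Kunugui.) If $A\subseteq X\times Y$ is Borel and all its
sections $A_x$ are $\sigma$-compact, then $\dom A$ is Borel and $A$ includes
the graph of a Borel function on $\dom A$.

\item[(F4)] If $f:X\times Y\to\mathbb R$ is bounded and Borel, then the map
$(x,\mu)\mapsto\int f(x,y)\,\mu(dy)$ is Borel.
\end{itemize}

A subset of $X$ is $\Sig$ if it is the projection of a coanalytic subset of
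$X\times\Can$. It is $\Del$ if both it and its complement are $\Sig$. For an
infinite cardinal $\kappa$, it is \df{$\kappa$-Suslin} if it is the projection
of a closed subset of $X\times\kappa^{\N}$, where $\kappa$ is discrete. So
$\aleph_0$-Suslin means analytic. The $\Sig$ sets and the $\kappa$-Suslin sets
include the Borel sets and are closed under finite unions and under images by
Borel maps. The $\kappa$-Suslin sets are also closed under unions of $\kappa$
sets \cite[Section 2B]{Mos09}.

A tree $S$ on $2\times2\times\kappa$ is a non-empty set of triples $(u,v,w)$ of
finite sequences of equal length, closed under initial segments. We denote by
$p[S]$ the set of the pairs $(x,v)\in\Can\times\Can$ such that $(x,v,w)$ is an
infinite branch of $S$ for some $w\in\kappa^{\N}$. The $\kappa$-Suslin subsets
of $\Can\times\Can$ are exactly the sets $p[S]$. By Shoenfield's theorem
\cite[Chapter 25]{Jec03} each $\Sig$ subset of $\Can\times\Can$ equals $p[S]$
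for a tree $S$ on $2\times2\times\omega_1$ that belongs to $L[a]$ for some real
$a$.

\subsection{Null Sets}

The least number of $\lambda$-null sets that cover $\Can$ is $\cov$. The least
number of $\lambda$-null sets whose union is not null is $\add$. Thus
$\aleph_1\le\add\le\cov\le2^{\aleph_0}$. We write $\LM(\Gamma)$ for the
statement that all sets of reals in the class $\Gamma$ are Lebesgue measurable.
For our two classes it makes no difference if we use $(\Can,\lambda)$ in place
of the real line. A real is \df{random over} $L[b]$ if it lies in no
$\lambda$-null Borel set with a code in $L[b]$. We need two known results, see
also \cite[Chapter 9]{BJ95}.

\begin{itemize}
\item (Judah and Shelah \cite{JS89}.) $\LM(\Del)$ holds iff for every real $b$
some real is random over $L[b]$.
\item (Solovay.) $\LM(\Sig)$ holds iff for every real $b$ almost all reals are
random over $L[b]$.
\end{itemize}

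Call a family of Borel sets \df{constructibly coded} if for some real $b$ all
its members have codes in $L[b]$.

\begin{lemma}\label{lem:null}
Let $\nu\in\Delta\Can$ and let $\Z$ be a family of $\nu$-null Borel sets.
\begin{enumerate}
\item If $|\Z|<\cov$, or if $\Z$ is constructibly coded and $\LM(\Del)$ holds,
then $\nu_*(\bigcup\Z)=0$.
\item If $|\Z|<\add$, or if $\Z$ is constructibly coded and $\LM(\Sig)$ holds,
then $\nu^*(\bigcup\Z)=0$.
\end{enumerate}
\end{lemma}

\Proof
If $\Z$ is constructibly coded and $g$ is a Borel map, then
$\{g^{-1}(Z)\mid Z\in\Z\}$ is constructibly coded. Indeed, it suffices to add
to $b$ codes for the preimages of the clopen sets.

$(i)$ Suppose that $D\subseteq\bigcup\Z$ is Borel and $\nu(D)>0$. Take a Borel
map $g:\Can\to D$ that carries $\lambda$ to $\nu(\cdot\mid D)$. The sets
$g^{-1}(Z)$ are $\lambda$-null and cover $\Can$. This contradicts either
hypothesis.

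$(ii)$ Take a Borel map $g$ that carries $\lambda$ to $\nu$. Under either
hypothesis some Borel set $D$ with $\lambda(D)=1$ is disjoint from all the sets
$g^{-1}(Z)$. The analytic set $g(D)$ has $\nu$-measure one and is disjoint from
$\bigcup\Z$.
\HB

\subsection{Iterated Elimination with Probabilistic Beliefs}

We call $H$ \df{Polish} if each $H_i$ is a Polish space. A \df{criterion} of
player $i$ is then a set $R_i\subseteq H_i\times\Delta H_{-i}$. We read
$(s_i,\mu)\in R_i$ as `$s_i$ is optimal given the belief $\mu$'. A sequence
$R=(R_1,\ldots,R_n)$ of criteria is called analytic, $\Sig$, and so on, if each
$R_i$ is. It induces two sequences of monotonic properties:
\begin{align*}
\Rin_i(s_i,G_{-i})&\equiv
 \exists\mu\,\bigl((s_i,\mu)\in R_i\ \wedge\ \mu_*(G_{-i})=1\bigr),\\
\Rout_i(s_i,G_{-i})&\equiv
 \exists\mu\,\bigl((s_i,\mu)\in R_i\ \wedge\ \mu^*(G_{-i})=1\bigr).
\end{align*}
Since $T^\infty_{\Rin}$ is a post-fixpoint of $T_{\Rout}$, we have
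$T^\infty_{\Rin}\subseteq T^\infty_{\Rout}$.

We shall use the following two conditions on $R$ and an infinite cardinal
$\kappa$. The second implies the first.

\begin{itemize}
\item[(A)] Either $R$ is $\kappa$-Suslin and $\kappa<\cov$, or $R$ is $\Sig$,
$\kappa=\aleph_1$ and $\LM(\Del)$ holds.
\item[(B)] Either $R$ is $\kappa$-Suslin and $\kappa<\add$, or $R$ is $\Sig$,
$\kappa=\aleph_1$ and $\LM(\Sig)$ holds.
\end{itemize}

\subsection{Models for Games}

Each of our models has a set $\Omega$ of states and maps
$\bar s_i:\Omega\to H_i$. An \df{event} is an arbitrary set
$E\subseteq\Omega$, and $G_E:=(\bar s_1(E),\ldots,\bar s_n(E))$.

In a \df{filter model} player $i$ has in each state $\omega$ a non-empty family
$\mathcal F_i(\omega)$ of non-empty events, closed under supersets and
countable intersections. These are the events he believes. Put
\[
BE:=\{\omega\mid E\in\mathcal F_i(\omega)\text{ for all }i\},
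\qquad B^*E:=\bigcap_{k\ge1}B^kE,
\]
\[
\RAT(\phi):=\{\omega\mid \phi_i(\bar s_i(\omega),(G_E)_{-i})
\text{ for all $i$ and all }E\in\mathcal F_i(\omega)\}.
\]
A belief or knowledge model of \cite{AZ10}, with possibility correspondences
$P_i$, is the filter model in which $\mathcal F_i(\omega)$ consists of the
supersets of $P_i(\omega)$. For monotonic properties $\RAT(\phi)$ is then the
event so named in \cite{AZ10}.

Now let $H$ be Polish. In a \df{probabilistic model} $\Omega$ is a measurable
space, the maps $\bar s_i$ are measurable, and player $i$ has in each state a
probability measure $\pi_i(\omega)$ on $\Omega$, such that
$\omega\mapsto\pi_i(\omega)(E)$ is measurable for all measurable $E$. We view
it as a filter model by letting $\mathcal F_i(\omega)$ consist of the supersets
of the measurable sets of $\pi_i(\omega)$-measure one. Let
$\mu_i(\omega)\in\Delta H_{-i}$ be the image of $\pi_i(\omega)$ under
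$\bar s_{-i}$. Rationality can now refer to the belief that the player actually
holds:
\[
\RAT(R):=\{\omega\mid(\bar s_i(\omega),\mu_i(\omega))\in R_i
\text{ for all }i\}.
\]

A \df{Borel model} is a probabilistic model in which $\Omega$ is a standard
Borel space. A \df{Borel knowledge model} has in addition, for each $i$, a
partition of $\Omega$ into cells $P_i(\omega)\ni\omega$ such that
\begin{itemize}
\item the relation $\omega'\in P_i(\omega)$ is Borel,
\item $\bar s_i$ and $\pi_i$ are constant on each cell,
\item $\pi_i(\omega)(P_i(\omega))=1$ for all $\omega$.
\end{itemize}
As usual, $KE:=\{\omega\mid P_i(\omega)\subseteq E\text{ for all }i\}$ and
$K^*E:=\bigcap_{k\ge1}K^kE$. Since $KE\subseteq E\cap BE$, we have
\begin{equation}\label{eq:KB}
K^*E\subseteq E\cap B^*E.
\end{equation}
An event $F$ is \df{evident} if $F\subseteq KF$. An evident subset of $E$ is
included in $K^*E$.

\section{Two Lemmas}\label{sec:lemmas}

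In this section $H$ is Polish and $\hat H$ is the disjoint union of
$H_1,\ldots,H_n$. We call a sequence $Q$ of criteria \df{self-supporting} if
\[
\mu_*\Bigl(\prod_{j\ne i}\dom Q_j\Bigr)=1
\quad\text{for all $i$ and all }(s_i,\mu)\in Q_i .
\]

The first lemma is the heart of the paper. It shows that every strategy that
survives the elimination does so on account of an analytic part of $R$.

\begin{lemma}\label{lem:fix}
Suppose that \textup{(A)} holds and $\phi=\Rin$, or that \textup{(B)} holds and
$\phi=\Rout$. Then for each $i$ and each $s_i\in(T_\phi^{\kappa^+})_i$ there is
an analytic self-supporting $Q\subseteq R$ with $s_i\in\dom Q_i$.
\end{lemma}

\Proof
We build a tree whose branches yield such sequences $Q$. We then show that a
strategy that survives $\alpha$ rounds has rank at least $\alpha$ in this tree.

\Step{Step 1. Coding.}
Fix a Borel injection $e:\hat H\to\Can$, and for a restriction $G$ put
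$e(G):=\bigcup_i e(G_i)$. Let $Y$ be the disjoint union of the spaces
$H_i\times\Delta H_{-i}$. We view sequences of criteria as subsets of $Y$. For
$y=(s_i,\mu)\in Y$ put $x_y:=e(s_i)$ and define $\nu_y\in\Delta\Can$ by
\[
\nu_y(D):=\frac1{n-1}\sum_{j\ne i}\mu(\{s_{-i}\mid e(s_j)\in D\}).
\]
For every restriction $G$
\begin{equation}\label{eq:transfer}
\begin{aligned}
\mu_*(G_{-i})=1&\ \text{ implies }\ (\nu_y)_*(e(G))=1,\\
\mu^*(G_{-i})=1&\ \text{ implies }\ (\nu_y)^*(e(G))=1.
\end{aligned}
\end{equation}
For the first implication take a Borel set of $\mu$-measure one inside
$G_{-i}$. The union of its images under the maps $s_{-i}\mapsto e(s_j)$ is an
analytic subset of $e(G)$ of $\nu_y$-measure one. For the second, note that the
preimage under each of these maps of a Borel superset of $e(G)$ is a Borel
superset of $G_{-i}$.

Let $(U_l,q_l)_{l\in\N}$ be a recursive list of all pairs consisting of a
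clopen subset of $\Can$ and a positive integer. Define $v_y\in\Can$ by
\[
v_y(2l)=1\quad\text{iff}\quad\nu_y(U_l)>1-1/q_l,
\]
and by letting the odd bits be given by a fixed Borel injection of $Y$ into
$\Can$. Then $h(y):=(x_y,v_y)$ is a Borel injection. Hence $h(R)=p[S]$ for a
tree $S$ on $2\times2\times\kappa$. In the $\Sig$ cases we take $S\in L[a]$ for
a real $a$.

\Step{Step 2. The tree.}
We define a tree $\Tr$ by recursion on the height. A node of height $k$ is a
tuple
\[
t=\bigl(u,v,w,(A^q_m)_{q\ge1,\ m\ge0,\ q+m\le k}\bigr)
\]
that satisfies (T1)--(T3) below. There is one node of height $0$, the root
$r$. If $k>0$, the parent of $t$ is obtained by cutting $u,v,w$ to length $k-1$
and dropping the sets $A^q_m$ with $q+m=k$. We write $N(t)$ for the clopen set
of all $x\in\Can$ that extend $u$, and $N(A):=\bigcup_{t\in A}N(t)$.

\begin{itemize}
\item[(T1)] $(u,v,w)$ is an element of $S$ of length $k$.
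\item[(T2)] $A^q_m$ is a finite set of nodes of height $m$, $A^q_0=\{r\}$, and
the parent of each member of $A^q_{m+1}$ belongs to $A^q_m$.
\item[(T3)] If $2l<k$, $q+m\le k$ and $(U_l,q_l)=(N(A^q_m),q)$, then
$v(2l)=1$.
\end{itemize}

The recursion is legitimate because $m<k$, and the parent of a node is again a
node. There are at most $\kappa$ nodes. The definition is absolute, so in the
$\Sig$ cases $\Tr\in L[a]$. Informally, a node describes a finite part of a
strategy and of a belief that justifies it. The sets $A^q_0,A^q_1,\ldots$
begin to justify in turn all but $1/q$ of the mass of this belief.

\Step{Step 3. From a branch to an analytic self-supporting sequence.}
An infinite branch of $\Tr$ determines an infinite branch $(x,v,w)$ of $S$ and
sets $A^q_m$ for all $q\ge1$ and $m\ge0$. We have $(x,v)=h(y)$ for a unique
$y\in R$, which we call the \emph{label} of the branch. By (T3)
\begin{equation}\label{eq:mass}
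\nu_y(N(A^q_m))>1-1/q\quad\text{for all }q,m.
\end{equation}

Suppose that an infinite branch is given. Let $\Tr'$ be the least set of nodes
that includes it and that contains, with each node, its parent and the members
of all its sets $A^q_m$. This is a countable subtree. Let $Q\subseteq R$ be the
set of the labels of its infinite branches. These branches form a Polish space,
of which $h(Q)$ is a continuous image. So $Q=h^{-1}(h(Q))$ is analytic.

We check that $Q$ is self-supporting. Put $\dom Q:=(\dom Q_1,\ldots,\dom Q_n)$.
Take a branch of $\Tr'$ with label $y=(s_i,\mu)$ and fix $q$. The sets
$N(A^q_m)$ decrease with $m$, so by (\ref{eq:mass}) their intersection has
$\nu_y$-measure at least $1-1/q$. Let $z$ be a point of this intersection. The
nodes $t\in\bigcup_mA^q_m$ with $z\in N(t)$ form an infinite, finitely
branching subtree of $\Tr'$. By K\"onig's Lemma it has an infinite branch, and
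the label $y'\in Q$ of this branch satisfies $x_{y'}=z$. Thus
$z\in e(\dom Q)$.

As $q$ was arbitrary, $e(\dom Q)$ includes a Borel set of $\nu_y$-measure one.
Since $e$ is injective, for each $j\neq i$ we have $s_j\in\dom Q_j$ for
$\mu$-almost all $s_{-i}$, as required.

It therefore suffices to prove that for each $x\in e(T_\phi^{\kappa^+})$ the
subtree $\Tr_x:=\{t\mid x\in N(t)\}$ has an infinite branch.

\Step{Step 4. Ranks and their Borel approximations.}
By recursion on $\gamma$ put
\[
X_{t,\gamma}:=N(t)\cap\bigcap_{\beta<\gamma}\
\bigcup_{t'\text{ a child of }t}X_{t',\beta}.
\]
These sets decrease with $\gamma$, and
$X_{t,\gamma}=\bigcap_{\beta<\gamma}X_{t,\beta}$ when $\gamma$ is a limit. If
$\Tr_x$ has no infinite branch, then by induction $x\in X_{t,\gamma}$ implies
that $t$ has rank at least $\gamma$ in $\Tr_x$. All ranks in a well-founded
tree with at most $\kappa$ nodes are below $\kappa^+$. So the lemma follows
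once we prove that
\begin{equation}\label{eq:rank}
e(T_\phi^\alpha)\subseteq X_{r,\alpha}\quad\text{for all }\alpha<\kappa^+.
\end{equation}

The sets $X_{t,\gamma}$ need not be measurable, so we approximate them. Given
$\nu\in\Delta\Can$ and $\theta<\kappa^+$, define by recursion on
$\gamma\le\theta$ the Borel sets
\[
D_{t,\gamma}:=N(t)\cap\bigcap_{\beta\in I(t,\gamma)}V_{t,\beta},
\qquad
V_{t,\gamma}:=\bigcup_{t'\in J(t,\gamma)}D_{t',\gamma}.
\]
Here $I(t,\gamma)$ is a countable subset of $\gamma$ that minimizes
$\nu(D_{t,\gamma})$, and $J(t,\gamma)$ is a countable set of children of $t$
that maximizes $\nu(V_{t,\gamma})$. Both extrema are attained, since a
countable union of countable sets is countable. By extremality
\begin{align}
\nu(D_{t,\gamma}\setminus V_{t,\beta})&=0
 \quad\text{for all }\beta<\gamma,\label{eq:n1}\\
\nu(D_{t',\gamma}\setminus V_{t,\gamma})&=0
 \quad\text{for all children $t'$ of }t.\label{eq:n2}
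\end{align}
Let $\Z$ be the family of all the null sets that appear in (\ref{eq:n2}). Then
$|\Z|\le\kappa$.

In the $\Sig$ cases we can arrange that $\Z$ is constructibly coded. Let the
real $b$ code $a$ and the values of $\nu$ on the clopen sets. The model $L[b]$
satisfies ZFC and contains $\Tr$ and its own version of $\nu$. Run the
recursion in $L[b]$, so that it produces Borel codes, each built from earlier
ones by the indicated countable union or intersection. Let $D_{t,\gamma}$ and
$V_{t,\gamma}$ be the sets with these codes in the universe. Then (\ref{eq:n1})
and (\ref{eq:n2}) remain true. Indeed, in $L[b]$ each of the sets concerned is
covered by open sets of arbitrarily small measure, the measure of a coded open
set is absolute, and so are inclusions between coded Borel sets
\cite[Chapter 25]{Jec03}. From now on we use only the defining equations,
(\ref{eq:n1}) and (\ref{eq:n2}).

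By induction on $\gamma\le\theta$ we have for all $t$
\begin{equation}\label{eq:approx}
X_{t,\gamma}\subseteq D_{t,\gamma}\cup\bigcup\Z .
\end{equation}
To see this, let $z\in X_{t,\gamma}\setminus\bigcup\Z$ and $\beta<\gamma$. For
some child $t'$ of $t$ we have $z\in X_{t',\beta}$, hence $z\in D_{t',\beta}$,
hence $z\in V_{t,\beta}$. As also $z\in N(t)$, we get $z\in D_{t,\gamma}$.

\Step{Step 5. Proof of \textup{(\ref{eq:rank})}.}
We use induction on $\alpha$. Only the successor step requires an argument. So
assume (\ref{eq:rank}) for $\alpha$ and take $s_i\in(T_\phi^{\alpha+1})_i$.
Choose $y=(s_i,\mu)\in R_i$ that witnesses
$\phi_i(s_i,(T_\phi^\alpha)_{-i})$. Apply Step 4 with $\nu:=\nu_y$ and
$\theta:=\alpha+1$. For $\beta\le\alpha$ the induction hypothesis and
(\ref{eq:approx}) give
\[
e(T_\phi^\alpha)\subseteq X_{r,\alpha}\subseteq X_{r,\beta}
\subseteq D_{r,\beta}\cup\bigcup\Z .
\]
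We now use (\ref{eq:transfer}) and Lemma~\ref{lem:null}. If (A) holds and
$\phi=\Rin$, the set on the left includes a Borel set $D$ of measure one, and
$D\setminus D_{r,\beta}$ is null because it is a Borel subset of $\bigcup\Z$.
If (B) holds and $\phi=\Rout$, the set on the left has outer measure one and
$\bigcup\Z$ is null. In both cases
\begin{equation}\label{eq:full}
\nu(D_{r,\beta})=1\quad\text{for all }\beta\le\alpha.
\end{equation}

Fix $w$ such that $(x_y,v_y,w)$ is a branch of $S$. For $\gamma\le\alpha+1$
call a node of height $k$ \emph{$\gamma$-good} if its first three entries are
initial segments of $x_y$, $v_y$ and $w$, and
\[
\nu\Bigl(\bigcup_{t'\in A^q_{k-q}}D_{t',\gamma}\Bigr)>1-1/q
\quad\text{for }1\le q\le k.
\]
We claim that $x_y\in X_{t,\gamma}$ for every $\gamma$-good node $t$. Clearly
$x_y\in N(t)$. So, arguing by induction on $\gamma$, it is enough to find for
each $\beta<\gamma$ a $\beta$-good child of $t$.

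Let $t$ have height $k$ and let $1\le q\le k$. By (\ref{eq:n1}) each
$D_{t',\gamma}$ is covered, up to a null set, by countably many sets
$D_{t'',\beta}$ with $t''$ a child of $t'$. The inequality above is strict, so
there is a finite set $A^q_{k+1-q}$ of children of members of $A^q_{k-q}$ such
that
\begin{equation}\label{eq:good}
\nu\Bigl(\bigcup_{t''\in A^q_{k+1-q}}D_{t'',\beta}\Bigr)>1-1/q .
\end{equation}
Put $A^{k+1}_0:=\{r\}$. By (\ref{eq:full}), inequality (\ref{eq:good}) then
holds for $q=k+1$ as well. Add these sets to $t$ and extend its first three
entries by one term along $x_y$, $v_y$ and $w$.

The resulting tuple satisfies (T1) and (T2). If $q+m\le k+1$, then $N(A^q_m)$
includes $N(A^q_{k+1-q})$, which includes the union in (\ref{eq:good}). So
$\nu_y(N(A^q_m))>1-1/q$, and (T3) holds by the definition of $v_y$. We have
found a $\beta$-good child, which proves the claim.

The root is vacuously $(\alpha+1)$-good. Hence
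$e(s_i)=x_y\in X_{r,\alpha+1}$.
\HB

The second lemma provides the model. It needs no hypothesis beyond ZFC. It is a
counterpart for Borel knowledge models of the Type Lift Lemma of
\cite{Zob26a}.

\begin{lemma}\label{lem:model}
There is a Borel knowledge model $\mathcal M$, depending only on the spaces
$H_1,\ldots,H_n$, with the following property. If $Q$ is analytic and
self-supporting and $s\in\prod_i\dom Q_i$, then $s$ is played in some state of
$K^*\RAT(Q)$.
\end{lemma}

\Proof
Consider the Polish space
\[
\mathcal C:=\prod_{i=1}^n\mathcal K(H_i\times\Delta H_{-i})^{\N}.
\]
For $c\in\mathcal C$ let $c_i$ be the union of the $i$th sequence of compact
sets. The set $\{(c,s_i,\mu)\mid(s_i,\mu)\in c_i\}$ is Borel, and its section at
each $(c,s_i)$ is $\sigma$-compact. By (F3) the relation $s_i\in\dom c_i$ is
Borel, and there is a Borel map $b_i$ defined on it with
$(s_i,b_i(c,s_i))\in c_i$. Put
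\begin{align*}
G_i^0(c)&:=\dom c_i,\\
G_i^{k+1}(c)&:=\{s_i\in G_i^k(c)\mid b_i(c,s_i)(G^k_{-i}(c))=1\},\\
G_i(c)&:=\textstyle\bigcap_kG_i^k(c).
\end{align*}
By (F4) and induction the relations $s_i\in G^k_i(c)$ are Borel in $(c,s_i)$,
and hence so is $s_i\in G_i(c)$. By countable additivity
$b_i(c,s_i)(G_{-i}(c))=1$ for all $s_i\in G_i(c)$.

Let $\Omega:=\mathcal C\times H_1\times\cdots\times H_n$, let
$\bar s_i(c,s):=s_i$, and let
$F_c:=\{c\}\times G_1(c)\times\cdots\times G_n(c)$. For $\omega=(c,s)\in F_c$
define
\[
P_i(\omega):=\{c\}\times\{s_i\}\times G_{-i}(c),\qquad
\pi_i(\omega):=\delta_c\otimes\delta_{s_i}\otimes b_i(c,s_i),
\]
where $\delta$ denotes a point mass. In all other states let
$P_i(\omega):=\{\omega\}$ and $\pi_i(\omega):=\delta_\omega$. This is a Borel
knowledge model, and each $F_c$ is evident. On $F_c$ we have
$\mu_i(c,s)=b_i(c,s_i)$. So if $c_i\subseteq Q_i$ for all $i$, then
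$F_c\subseteq\RAT(Q)$, and consequently $F_c\subseteq K^*\RAT(Q)$.

It remains to find, given $Q$ and $s$, such a $c$ with $(c,s)\in F_c$. By (F2)
choose universally measurable maps $f_i:\dom Q_i\to\Delta H_{-i}$ whose graphs
lie in $Q_i$. Let $A\subseteq\hat H$ be the union of the sets $\dom Q_i$. For
$x\in\dom Q_i$ let $g(x)\in\Delta\hat H$ be the average of the $n-1$ marginals
of $f_i(x)$. Since $Q$ is self-supporting, $g(x)(A)=1$. So we can define
probability measures on $\hat H$, all concentrated on $A$, by
\[
m_0:=\frac1n\sum_i\delta_{s_i},\qquad
m_{l+1}:=\int_A g(x)\,m_l(dx),\qquad
m:=\sum_{l\ge0}2^{-l-1}m_l .
\]
For Borel $Z$ we have $\int g(x)(Z)\,m(dx)\le2m(Z)$. Hence
\begin{equation}\label{eq:inv}
m(Z)=0\ \text{ implies }\ g(x)(Z)=0\text{ for $m$-almost all }x.
\end{equation}

By (F2), $m$-almost all of $\dom Q_i$ is covered by a sequence of compact
subsets on which $f_i$ is continuous. The graphs of $f_i$ on these sets are
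compact subsets of $Q_i$. Let $c$ consist of these graphs. Then
$b_i(c,\cdot)=f_i$ on $G_i^0(c)$, and $\bigcup_iG_i^0(c)$ has $m$-measure one.
By (\ref{eq:inv}) and induction, $\bigcup_iG_i^k(c)$ has $m$-measure one for
every $k$. Each $s_i$ is an atom of $m$, so $s_i\in G_i(c)$.
\HB

\section{Two Theorems}\label{sec:thms}

We can now prove the main result.

\begin{theorem}\label{thm:main}
\mbox{}
\begin{enumerate}
\item Let $H$ be arbitrary and let each $\phi_i$ be monotonic. Then in every
filter model
\[
G_{\RAT(\phi)\cap B^*\RAT(\phi)}\subseteq T_\phi^\infty .
\]

\item Let $H$ be Polish and let $R$ be arbitrary. Then
$G_{\RAT(R)\cap B^*\RAT(R)}$ is included in $T^\infty_{\Rout}$ in every
probabilistic model, and in $T^\infty_{\Rin}$ in every Borel model.

\item Let $H$ be Polish. There is a Borel knowledge model, depending only on
the spaces $H_1,\ldots,H_n$, such that whenever $R$ and $\kappa$ satisfy
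\textup{(A)}
\[
G_{K^*\RAT(R)}=G_{\RAT(R)\cap B^*\RAT(R)}=T^\infty_{\Rin}=T^{\kappa^+}_{\Rin}.
\]
If they satisfy \textup{(B)}, then this restriction also equals
$T^\infty_{\Rout}$ and $T^{\kappa^+}_{\Rout}$.
\end{enumerate}
\end{theorem}

\Proof

\noindent
$(i)$ We adapt the post-fixpoint argument of \cite{AZ10}. Let
$F:=\RAT(\phi)\cap B^*\RAT(\phi)$, and take $\omega\in F$ and a player $i$. For
each $k\ge0$ we have $\omega\in B(B^k\RAT(\phi))$, so
$B^k\RAT(\phi)\in\mathcal F_i(\omega)$. The intersection of these events is
$F$, so $F\in\mathcal F_i(\omega)$. As $\omega\in\RAT(\phi)$, it follows that
$\phi_i(\bar s_i(\omega),(G_F)_{-i})$ holds. Thus $G_F$ is a post-fixpoint of
$T_\phi$.

\medskip\noindent
$(ii)$ Let $E\in\mathcal F_i(\omega)$. The preimage under $\bar s_{-i}$ of a
Borel superset of $(G_E)_{-i}$ includes $E$. So $\mu_i(\omega)$ gives
$(G_E)_{-i}$ outer measure one, and hence $\RAT(R)\subseteq\RAT(\Rout)$. In a
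Borel model $E$ includes a Borel set $E'$ of $\pi_i(\omega)$-measure one, and
$\bar s_{-i}(E')$ is an analytic subset of $(G_E)_{-i}$ of
$\mu_i(\omega)$-measure one. Hence there $\RAT(R)\subseteq\RAT(\Rin)$. Both
claims now follow from $(i)$, because $B^*$ preserves inclusions.

\medskip\noindent
$(iii)$ Take the model $\mathcal M$ of Lemma~\ref{lem:model}. Suppose that (A)
holds and $\phi=\Rin$, or that (B) holds and $\phi=\Rout$. Let
$s_i\in(T_\phi^{\kappa^+})_i$ and let $Q\subseteq R$ be given by
Lemma~\ref{lem:fix}. Since $Q_i\ne\emptyset$ and $Q$ is self-supporting, all
the sets $\dom Q_j$ are non-empty. So by Lemma~\ref{lem:model} the strategy
$s_i$ is played in a state of $K^*\RAT(Q)\subseteq K^*\RAT(R)$. Together with
(\ref{eq:KB}) and $(ii)$ this yields
\[
T_\phi^\infty\subseteq T_\phi^{\kappa^+}\subseteq G_{K^*\RAT(R)}
\subseteq G_{\RAT(R)\cap B^*\RAT(R)}\subseteq T^\infty_{\Rin}
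\subseteq T_\phi^\infty .
\]
\HB

Part $(i)$ contains parts $(i)$ and $(ii)$ of \cite[Theorem 1]{AZ10}. Part
$(iii)$ of that theorem holds for all properties, but its model has no
probabilistic beliefs. Our part $(iii)$ supplies them for the properties $\Rin$
and $\Rout$, under (A) and (B) respectively. For analytic $R$ both conditions
hold in ZFC, with $\kappa=\aleph_0$.

The next result shows that each of the four set-theoretic hypotheses in (A) and
(B) is necessary. This remains so if the model may depend on the strategy and
if only one level of belief is required. We say that a probabilistic model
\df{$R$-realizes} $s_i$ if $s_i=\bar s_i(\omega)$ for some
$\omega\in\RAT(R)\cap B\RAT(R)$. For bounded Borel payoffs, the \df{best
response} criterion is
\[
\br_i:=\{(s_i,\mu)\mid p_i(s_i,\mu)\ge p_i(s_i',\mu)
\text{ for all }s_i'\in H_i\},
\]
where $p_i(s_i,\mu)$ is the expected payoff.

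\begin{theorem}\label{thm:nec}
\mbox{}
\begin{enumerate}
\item Suppose that $\LM(\Del)$ fails (respectively, $\LM(\Sig)$ fails). Then
there is a two-player game, with compact metrizable strategy sets and bounded
payoffs of Baire class at most two, in which some strategy of
$T^\infty_{\underline{\br}}$ (respectively, $T^\infty_{\overline{\br}}$) is
$\br$-realized by no probabilistic model.

\item Suppose that $\kappa\ge\cov$ (respectively, $\kappa\ge\add$). Then for
$H_1=H_2=\Can$ there is a $\kappa$-Suslin $R$ such that some strategy of
$T^\infty_{\Rin}$ (respectively, $T^\infty_{\Rout}$) is $R$-realized by no
Borel model.
\end{enumerate}
\end{theorem}

\Proof
Put $W:=\Can\times\Can$. Call $C\subseteq W$ \emph{thin} if it has no
$\sigma$-compact subset $C'$ with $\lambda(\dom C')=1$. By (F1), no measure on
$W$ with first marginal $\lambda$ gives a thin set inner measure one. In both
parts we begin by finding a thin set $C$ such that $\dom C=\Can$ under the
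first hypothesis and $\lambda^*(\dom C)=1$ under the second.

\medskip\noindent
$(i)$ Let $A\subseteq\Can$ be a non-measurable $\Del$ set. Take coanalytic sets
$C_0,C_1\subseteq W$ with $\dom C_0=A$ and $\dom C_1=\Can\setminus A$. Let $C$
consist of the pairs $(y,d^\frown z)$ with $d\in\{0,1\}$ and $(y,z)\in C_d$.
The projection of a $\sigma$-compact subset of $C$ is the union of a
$\sigma$-compact subset of $A$ and a $\sigma$-compact subset of its complement.
If it had measure one, $A$ would be measurable. So $C$ is thin.

If instead $A$ is a non-measurable $\Sig$ set, take a Borel set
$A'\supseteq A$ with $\lambda(A')=\lambda^*(A)$. The $\Sig$ set
$A\cup(\Can\setminus A')$ has outer measure one and is not measurable. So any
coanalytic $C\subseteq W$ that projects onto it is thin.

In both cases $C$ is coanalytic. Hence $W\setminus C=\dom O$ for a $G_\delta$
set $O\subseteq W\times\Can$. Let $V_0,V_1,\ldots$ list the clopen subsets of
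$\Can$. The strategy sets are the disjoint unions
\[
H_1:=W\sqcup(\N\cup\{\infty\}),\qquad
H_2:=\Can\sqcup\mathcal K(W\times\Can),
\]
where $\N\cup\{\infty\}$ is the one-point compactification of $\N$. For
$y\in\Can$ and $M\in\mathcal K(W\times\Can)$ define
\begin{align*}
p_1(s_1,y)&:=\begin{cases}
 1_{V_l}(y)-\lambda(V_l)&\text{if }s_1=l\in\N,\\
 0&\text{otherwise,}\end{cases}\\
p_1(s_1,M)&:=\begin{cases}
 -1&\text{if }s_1=\infty,\\
 0&\text{otherwise,}\end{cases}\\
p_2(s_1,y)&:=\begin{cases}
 1&\text{if }s_1\in\{y\}\times\Can,\\
 0&\text{otherwise,}\end{cases}\\
p_2(s_1,M)&:=\begin{cases}
 2&\text{if }M\subseteq O\text{ and }s_1\in\dom M,\\
 1&\text{otherwise.}\end{cases}
\end{align*}
The space $H_1\times H_2$ is a countable union of closed sets on which $p_1$ is
continuous. The condition $M\subseteq O$ is $G_\delta$, and the other
conditions in the definition of $p_2$ are closed. So both payoff functions are
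of Baire class at most two. We need two observations about best responses.

\begin{itemize}
\item[(a)] \emph{Every strategy of player 1 is a best response to $\lambda$,
and $\infty$ is a best response to no other belief.}

Against $\lambda$ all his strategies yield $0$. Let $\infty$ be a best response
to $\mu$. Comparison with a strategy in $W$ gives $\mu(\Can)=1$. Comparison with
$l$ then gives $\mu(V_l)\le\lambda(V_l)$. The clopen sets are closed under
complements, so $\mu=\lambda$.

\item[(b)] \emph{A strategy $y\in\Can$ is a best response to $\mu$ iff
$\mu(C\cap(\{y\}\times\Can))=1$.}

The strategy $y$ yields $\mu(\{y\}\times\Can)\le1$. A strategy $M$ yields
$1+\mu(\dom M)$ if $M\subseteq O$, and $1$ otherwise. By (F2) applied to $O$,
some compact $M\subseteq O$ has $\mu(\dom M)>0$ iff $\mu(W\setminus C)>0$.
\end{itemize}

By (a) and (b) the restriction $(H_1,\dom C)$ is a post-fixpoint of
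$T_{\underline{\br}}$ (respectively, $T_{\overline{\br}}$): player 1 uses the
belief $\lambda$, and player 2 uses the point masses on $C$. So $\infty$ belongs
to the outcome.

Suppose that in some probabilistic model $\bar s_1(\omega)=\infty$ and
$\omega\in\RAT(\br)\cap B\RAT(\br)$. By (a), $\mu_1(\omega)=\lambda$. Define
$\rho\in\Delta H_1$ by
\[
\rho(D):=\int\mu_2(\omega')(D)\;\pi_1(\omega)(d\omega').
\]
For $\pi_1(\omega)$-almost all $\omega'$ we have $\omega'\in\RAT(\br)$ and
$\bar s_2(\omega')\in\Can$. By (b), $\mu_2(\omega')$ is then concentrated on
$C\cap(\{\bar s_2(\omega')\}\times\Can)$. Therefore each Borel superset of $C$
has $\rho$-measure one, and $\rho(C)=1$ because $C$ is coanalytic. Also,
$\rho(V\times\Can)=\mu_1(\omega)(V)=\lambda(V)$ for each Borel
$V\subseteq\Can$. This is impossible, as $C$ is thin.

\medskip\noindent
$(ii)$ Let $\theta:=\cov$ (respectively, $\theta:=\add$). Choose
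$\lambda$-null Borel sets $Z_\xi$, $\xi<\theta$, whose union is $\Can$
(respectively, is not null). Close each $Z_\xi$ under changes of finitely many
bits. The sets remain null and Borel, and by the zero-one law their union now
has outer measure one.

Choose distinct points $z_\xi$, $\xi<\theta$, in a Bernstein subset of $\Can$.
Such a set has size $2^{\aleph_0}$ and all its compact subsets are countable.
The set $C:=\bigcup_{\xi<\theta}Z_\xi\times\{z_\xi\}$ is $\kappa$-Suslin. A
$\sigma$-compact subset of $C$ involves only countably many of the points
$z_\xi$, so its projection is null. Thus $C$ is thin.

As in \cite{Zob26b}, put $R_1:=H_1\times\{\lambda\}$ and
$R_2:=\{(y,\delta_z)\mid(y,z)\in C\}$. Then $R$ is $\kappa$-Suslin and
$(H_1,\dom C)$ is a post-fixpoint of $T_{\Rin}$ (respectively, $T_{\Rout}$).

Suppose that $\omega\in\RAT(R)\cap B\RAT(R)$ in a Borel model. Take a Borel set
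$E\subseteq\RAT(R)$ with $\pi_1(\omega)(E)=1$. Send $\omega'\in E$ to
$(\bar s_2(\omega'),z)$, where $\mu_2(\omega')=\delta_z$. This map is Borel, and
its range is an analytic subset of $C$. So the image of $\pi_1(\omega)$ gives
$C$ inner measure one. Its first marginal is $\mu_1(\omega)=\lambda$, which is
again impossible.
\HB

\section{Applications}

By a \df{Borel game} we mean a Polish game with bounded Borel payoffs. In such
a game the expected payoff is a Borel function of $(s_i,\mu)$, by (F4). Each of
the following criteria is therefore defined by a universal quantifier over a
Polish space followed by a Borel condition, and so is coanalytic:

\begin{itemize}
\item $\br_i$, best response to a correlated belief;
\item best response to an independent belief, where $\mu$ is also required to
be the product of its marginals;
\item admissibility given the belief: no mixed strategy does at least as well
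as $s_i$ with $\mu$-probability one and better with positive
$\mu$-probability.
\end{itemize}

The same holds for the maximization of any Borel function of $(s_i,\mu)$ in
place of the expected payoff. So under $\LM(\Del)$,
Theorem~\ref{thm:main}$(iii)$ applies to all these criteria, with one and the
same model, and different players may use different criteria. For best response
the two theorems combine into an equivalence.

\begin{corollary}\label{cor:br}
The following statements are equivalent.
\begin{enumerate}
\item $\LM(\Del)$.
\item Every Borel game has a Borel knowledge model in which
$G_{K^*\RAT(\br)}=T^\infty_{\underline{\br}}$.
\item In every two-player Borel game with compact strategy sets and payoffs of
Baire class at most two, each strategy in $T^\infty_{\underline{\br}}$ is
$\br$-realized by some probabilistic model.
\end{enumerate}
The same is true with $\LM(\Sig)$ and $\overline{\br}$ in place of $\LM(\Del)$
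and $\underline{\br}$.
\end{corollary}

\Proof
$(i)$ implies $(ii)$ by Theorem~\ref{thm:main}$(iii)$, $(ii)$ implies $(iii)$
by (\ref{eq:KB}), and $(iii)$ implies $(i)$ by Theorem~\ref{thm:nec}$(i)$.
\HB

Recall that $\LM(\Del)$ fails in $L$, while $\LM(\Sig)$ follows from Martin's
Axiom together with $2^{\aleph_0}>\aleph_1$, a theory that is consistent if ZFC
is \cite[Chapters 16, 25 and 26]{Jec03}. So the statements of
Corollary~\ref{cor:br} are independent of ZFC.

Baire class two is the first class at which this happens for compact strategy
sets. For bounded payoffs of Baire class one on such sets $\br$ is Borel
\cite{Zob26a}, so Theorem~\ref{thm:main}$(iii)$ applies in ZFC.

\section{Consequences for the Universal Type Structure}\label{sec:erp}

We conclude with the questions of \cite{Zob26b}. Let $n=2$, let $H$ be Polish,
and let $j$ denote the opponent of $i$. The universal type structure of
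\cite{BD93} consists of Polish spaces $\Theta_i$ and homeomorphisms
$\tau_i:\Theta_i\to\Delta(H_j\times\Theta_j)$. Given $R$, put
\begin{align*}
E_i^1&:=\{(s_i,t)\in H_i\times\Theta_i\mid
 (s_i,\operatorname{marg}_{H_j}\tau_i(t))\in R_i\},\\
E_i^{k+1}&:=\{(s_i,t)\in E_i^k\mid\tau_i(t)_*(E_j^k)=1\},
\end{align*}
and let $\CB(R)$ be the restriction with the components
$\dom\bigcap_kE_i^k$. Zoble's \df{Epistemic Representation Principle} for a
class $\Gamma$, written $\ERP(\Gamma)$, states that $\CB(R)=T^\infty_{\Rin}$ for
all Polish $H_1,H_2$ and all $R$ in $\Gamma$. We use the following results of
his.

\begin{itemize}
\item $\CB(R)\subseteq T^\infty_{\Rin}$ for all $R$, with equality for analytic
$R$ \cite[Lemma 5 and Theorem 9(1)]{Zob26a}.
\item $\ERP(\bPi^1_1)$, the principle for coanalytic criteria, implies
$\LM(\Del)$ \cite[proof of Theorem B]{Zob26b}.
\item Under the Continuum Hypothesis the principle fails for universally
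measurable criteria \cite[Theorem C]{Zob26b}.
\end{itemize}

\begin{corollary}\label{cor:erp}
\mbox{}
\begin{enumerate}
\item If \textup{(A)} holds, then $\CB(R)=T^\infty_{\Rin}$.
\item $\ERP(\bPi^1_1)$, $\ERP(\Sig)$ and $\LM(\Del)$ are equivalent.
\item $\ERP(\bPi^1_1)$ follows from analytic determinacy, and
$\mathrm{ZFC}+\ERP(\bPi^1_1)$ is equiconsistent with $\mathrm{ZFC}$.
\end{enumerate}
\end{corollary}

\Proof

\noindent
$(i)$ Let $s_i\in(T^\infty_{\Rin})_i$ and take $Q\subseteq R$ from
Lemma~\ref{lem:fix}. The restriction $(\dom Q_1,\dom Q_2)$ is a post-fixpoint
of $T_{\underline Q}$. As $Q$ is analytic, $s_i$ belongs to the $i$th component
of $T^\infty_{\underline Q}=\CB(Q)$. The sets $E_i^k$ grow with the criteria, so
$\CB(Q)\subseteq\CB(R)$.

\medskip\noindent
$(ii)$ By $(i)$, $\LM(\Del)$ implies $\ERP(\Sig)$. This implies
$\ERP(\bPi^1_1)$, which implies $\LM(\Del)$ by Zoble's result.

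\medskip\noindent
$(iii)$ Analytic determinacy implies $\LM(\Sig)$ \cite[6G.12]{Mos09}, and so
does Martin's Axiom with $2^{\aleph_0}>\aleph_1$. Now use $(ii)$.
\HB

The Suslin case of (A) also reaches criteria that are not definable at all.

\begin{corollary}
If $\mathrm{ZFC}$ is consistent, then the Epistemic Representation Principle for
universally measurable criteria is independent of it.
\end{corollary}

\Proof
The principle fails under the Continuum Hypothesis. On the other hand, Larson,
Neeman and Shelah \cite{LNS10} show that after a suitable number (at least
$\aleph_2$) of random reals is added to a model of GCH, every universally
measurable set of reals is a union of $\aleph_1$ Borel sets. By means of a Borel
embedding the same then holds in every Polish space. So in this extension all
universally measurable criteria are $\aleph_1$-Suslin. Moreover
$\cov>\aleph_1$ there, as in every extension by at least $\aleph_2$ random
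reals. Hence Corollary~\ref{cor:erp}$(i)$ applies.
\HB

\end{document}
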